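\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cf}{\mathrm{CF}}
\newcommand{\dev}{\mathrm{Dev}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{A resolution limit for maximum pseudolikelihood inference\\ of level-1 phylogenetic networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quartet pseudolikelihood behind SNaQ was introduced so that phylogenetic networks could be inferred on many taxa. We determine how many genes it needs as the number $n$ of taxa grows, for binary level-1 networks, error-free gene trees and exact optimization. Suppose that cycles have at least five nodes, that internal tree edge lengths and inheritance probabilities are bounded away from zero, and that the number of hybridizations is known. Then maximum pseudolikelihood needs $\Theta(n^3)$ genes in the worst case, whereas the full likelihood needs $O(n\log n)$. The cubic requirement also arises on typical trees. Place one hybridization in a clade of fixed size at a random tip of a Yule tree, with branch lengths in a fixed closed bounded interval above $1/2$ coalescent unit. If the number of genes tends to infinity but is $o(n^3)$, the estimate misses this hybridization with probability tending to one, whatever fixed number of hybridizations is allowed. No weighting of subsets of at most $r$ taxa, chosen in advance, brings the worst case below order $(n/r)^3$. A small change to the score does remove the limit. On the same class of networks, raising each 4-taxon deviance to a fixed power $p\geq1$ changes the requirement to $\Theta(n^{3/p})$. With $p$ of order $\log n$, $O(\log n)$ genes recover both the semi-directed topology and the number of hybridizations.
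\end{abstract}

Hybridization and incomplete lineage sorting (ILS) both make gene trees disagree, and the coalescent on a phylogenetic network accounts for the two together \cite{Yu2012}. Its likelihood can be maximized on few taxa only \cite{Yu2014}. Sol\'is-Lemus and An\'e \cite{SLA} therefore proposed SNaQ, which maximizes the product of the likelihoods of all 4-taxon subsets. Rooted triples are used in the same way in \cite{Liu2010,YN2015}. The case for these methods is that they reach many more taxa while giving up little accuracy, and \cite{SLA} supported it with simulations on up to 15 taxa. That paper also noted the absence of a theory for comparing the pseudolikelihoods of different networks, and chose the number of hybridizations by a heuristic.

Most later theory concerns identifiability, that is, infinitely many genes on a fixed set of taxa \cite{Banos2019,ABMR2023,ABGR2024,AABR2025}. Growth in the number of taxa has been treated mainly as a computational problem (see the review \cite{SL2026}), although accuracy was seen to decline with it in simulations \cite{HL2016}. Composite likelihood ratios are known to have nonstandard null distributions \cite{VRF2011}, and goodness-of-fit tests have been corrected for the dependence between quartets \cite{CA2021}. Data requirements are known for some other methods. ASTRAL recovers a species tree from $O(\log n)$ genes when branch lengths are bounded below \cite{SRM2018}, and \cite{Frohn2025} bounds the sequence length needed for level-1 networks in a model without ILS. We know of no such bound, upper or lower, for maximum pseudolikelihood on networks.

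Here we show that the pseudolikelihood has a statistical limit that no faster search can overcome. Its cause is that some events are counted far more often than others. On 100 taxa, an edge that separates four clades of 25 taxa is the internal edge of 390,625 quartets, whose sampling errors are strongly correlated. Only 385 four-taxon sets contain three or more members of a given 4-taxon clade. A false hybridization that fits the noise at the deep edge can therefore outscore a true one in the small clade. We call this a resolution limit, after the analogous failure of modularity to find small communities in large graphs \cite{FB2007}. We prove that it occurs on Yule trees, find its exact order, and give a modified score that avoids it. The proofs are in S1 Text.

\section*{Models}
\subsection*{Phylogenetic networks}

All networks are rooted, binary and of \textit{level 1}, meaning that their undirected cycles are disjoint. The root is the last node common to all paths leading to the $n$ taxa. The \textit{topology} of a network is its semi-directed topology \cite{SLA}, in which the root is suppressed and only hybrid edges keep their direction. Deleting a cycle with $k$ nodes from the topology divides the taxa into $k$ \textit{blocks}. The one below the hybrid node is the \textit{hybrid block}. A \textit{clade} is the set of taxa below a cut edge.

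Each edge $e$ has a length $t_e$ in coalescent units, and we put $z_e=\exp(-t_e)$. The two edges into a hybrid node have inheritance probabilities $\gamma$ and $1-\gamma$. We write $\NN_h$ for the set of networks with at most $h$ hybridizations, together with their parameters. We allow all values $z_e,\gamma\in[0,1]$, so that maxima are attained.

The data are $g$ independent unrooted gene tree topologies, generated by the network coalescent \cite{Yu2012} on a true network $N_0$, with one individual per taxon. Going back in time, each pair of lineages in an edge coalesces at rate 1, and lineages at a hybrid node choose their parent edges independently.

\paragraph{Quartet concordance factors.}
The concordance factor $\cf_q(N)$ is the probability that a gene tree from $N$ displays the quartet $q$. A 4-taxon set $s$ has three quartets, whose CFs form the vector $\cf_s(N)$. The \textit{excess} of a quartet is its CF minus the smallest entry of this vector. CFs do not depend on the position of the root, and they have the following known properties (\cite{SLA,Banos2019}; see also \cite[Proposition 9]{NANUQ}).

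\begin{description}
\item[F1.] Let a cut edge $e$ separate a set $S$ from the other taxa. If $s$ has at most one taxon in $S$, then $\cf_s$ depends neither on which taxon that is nor on the $S$ side of the network. If $a,b\in S$ and $c,d\notin S$, then
\[
\cf_{ac|bd}=\cf_{ad|bc}=y/3,\qquad y=y(ab|cd)=y_{ab}\,z_e\,y_{cd},
\]
where $y_{ab}$ and $y_{cd}$ each depend only on their own side of $e$. On a tree, $y=\exp(-t)$ for the length $t$ of the internal path. Always $y,y_{ab},y_{cd}\leq5/4$, so $\cf_{ab|cd}\geq1/6$. Moreover $y_{ab}\leq1$, unless $a$ and $b$ lie in two non-hybrid blocks of a cycle whose hybrid block contains $c$ and $d$.

\item[F2.] Four taxa from distinct non-hybrid blocks of a cycle have the CFs of the tree obtained by deleting the hybrid node. Now let $r,a,b,c$ lie in distinct blocks in this circular order, with $r$ in the hybrid block. Then $rb|ac$ has excess 0, while $ra|bc$ and $rc|ab$ have excesses
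\[
\gamma(1-z_{ab})\quad\mbox{and}\quad(1-\gamma)(1-z_{bc}).
\]
Here $\gamma$ belongs to the hybrid edge on the side of $a$, and $z_{ab}$ is the product of the $z_e$ over the tree edges of the cycle between the blocks of $a$ and $b$.
\end{description}

\paragraph{Two assumptions.}
Fix $0<f\leq F<\infty$, $\varepsilon>0$, $\gamma_0\in(0,1/2]$ and an integer $L$. The resolution limit is proved for networks whose oldest part is a reasonably balanced tree.
\begin{description}
\item[A1.] The nodes at depth less than $L$ lie on no cycle, and the edges leaving them form a complete binary tree. These edges have lengths in $[f,F]$, and each of the $2^L$ clades below this tree has at least $\varepsilon n$ taxa.
\end{description}
Recovery is proved for networks in which every feature is clearly marked.
\begin{description}
\item[A2.] In the topology, every cycle has at least 5 nodes and every internal tree edge has length at least $f$. Every inheritance probability is at least $\gamma_0$.
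\end{description}

\subsection*{Network estimation procedures}

\paragraph{Maximum pseudolikelihood.}
Let $X_q$ be the number of gene trees that display $q$. The log-pseudolikelihood is $\ell(N)=\sum_qX_q\log\cf_q(N)$, summed over the quartets of all 4-taxon sets. Maximizing it is the same as minimizing the pseudo-deviance
\[
\dev(N)=\sum_s\dev_s(N),\qquad
\dev_s(N)=\sum_{q\text{ on }s}X_q\log\frac{X_q}{g\,\cf_q(N)}\geq0 .
\]
Let $\dev^*_h$ be its minimum over $\NN_h$. Given a bound $h_m$, a \textit{maximum pseudolikelihood (MPL) network} is any minimizer over $\NN_{h_m}$. Our proofs only ever add cycles with at least 4 nodes, so they also apply if smaller cycles are excluded from $\NN_h$, as most are in SNaQ.

\paragraph{A power score.}
For $p\geq1$ we also consider
\[
\|\dev(N)\|_p=\Big(\sum_s\dev_s(N)^p\Big)^{1/p}.
\]
It is computed from the same table of CFs, and $p=1$ gives the usual score. For an error probability $\alpha\in(0,1)$, we estimate the number of hybridizations by
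\begin{equation}\label{eq:hhat}
\hat h=\min\Big\{h:\ \min_{N\in\NN_h}\|\dev(N)\|_p\leq\tau\Big\},
\qquad \tau=8p\Big(\tbinom n4\big/\alpha\Big)^{1/p}.
\end{equation}
This rule does not use $f$ or $\gamma_0$.

\section*{Results}
\subsection*{The gain from one more hybridization}

Our first result says that the last hybridization allowed improves the score by at least order $n^4$, whether or not there is any gene flow to explain.

\begin{theorem}\label{thm:gain}
Fix $h_m\geq1$ and the constants of \textbf{A1}, with $2^{L-3}\geq3h_m$. For each $n$ let $N_0\in\NN_{h_m}$ satisfy \textbf{A1}, and let $g=g(n)\to\infty$ at any rate. Then for every sequence $\xi_n\to0$,
\[
\PP\big(\dev^*_{h_m-1}-\dev^*_{h_m}\leq\xi_nn^4\big)\longrightarrow0\qquad\mbox{as }n\to\infty .
\]
\end{theorem}

Since $\EE\,\dev(N_0)\leq n^4$ (Lemma~\ref{lem:tail}), the gain has exact order $n^4$ when $N_0$ has fewer than $h_m$ hybridizations, and in particular when it is a tree.

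The proof has two obstacles. The best network with $h_m-1$ hybridizations is unknown and has been fitted to the same data. Also, a new inheritance probability can only move upward from 0, so noise of the wrong sign is of no use to a given hybrid edge. We find a deep part of the fitted network that is free of cycles, and three hybrid edges there whose effects, together with a change of one edge length, nearly cancel. If none of the three improves the score much, a certain linear statistic must be close to zero. A symmetry of the coalescent shows that this is unlikely.

\subsection*{The resolution limit}

A network has a hybridization \textit{within} a set $G$ of taxa if some cut edge has, on one side, a cycle and no taxon outside $G$. For a clade $G$ of $N_0$, let
\[
\Lambda=\sum_{\{a,b\}\subseteq G}\ \sum_{\{c,d\}\cap G=\emptyset}y(ab|cd),
\]
computed in $N_0$. If $G$ has bounded size then $\Lambda=O(n^2)$.

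\begin{theorem}\label{thm:limit}
Under the assumptions of Theorem~\ref{thm:gain}, each of the following holds with probability tending to 1.
\begin{enumerate}
\item[(a)] If $m=o(n/\sqrt g)$, no MPL network has a hybridization within any set of $m$ taxa.
\item[(b)] If $G$ is a clade of $N_0$ of bounded size and $g\,(n+\Lambda)=o(n^4)$, no MPL network has a hybridization within $G$.
\end{enumerate}
\end{theorem}

The theorem does not require the gene flow in $G$ to be weak. It applies to a hybrid species with $\gamma=1/2$.

\begin{corollary}\label{cor:yule}
Take a tree topology from the Yule model, with arbitrary edge lengths in $[f,F]$. Obtain $N_0$ by replacing a uniformly chosen leaf with a fixed network that has one hybridization and taxon set $G$. Let $n\to\infty$ and $g\to\infty$. Suppose that $g=o(n^2)$, or that $f>1/2$ and $g=o(n^3)$. Then for every fixed $h_m\geq1$, with probability tending to 1, every MPL network has $h_m$ hybridizations and none of them is within $G$.
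\end{corollary}

\subsection*{The number of genes that suffices}

\begin{theorem}\label{thm:upper}
There is $c_1=c_1(f,\gamma_0)$ with the following property. Let $N_0$ satisfy \textbf{A2} and have any number $h$ of hybridizations.
\begin{enumerate}
\item[(a)] Let $p\geq1$ and $g\geq c_1\,p\,(n^3/\alpha)^{1/p}$. With probability at least $1-\alpha$, we have $\hat h=h$ and every minimizer of $\|\dev\|_p$ over $\NN_h$ has the topology of $N_0$.
\item[(b)] Let $g\geq c_1\,n\log n$. With probability at least $1-\exp(-g/c_1)$, every maximizer over $\NN_h$ of the full likelihood of the gene tree topologies has the topology of $N_0$.
\end{enumerate}
\end{theorem}

With $p=1$, part (a) shows that the exponent 3 in Corollary~\ref{cor:yule} is sharp. If $f>1/2$, $h_m=1$ and the network of that corollary satisfies \textbf{A2}, then the probability of recovery tends to 0 when $g\to\infty$ and $g/n^3\to0$, and to 1 when $g/n^3\to\infty$. With $p=\log(n^3/\alpha)$, part (a) needs only $g\geq3c_1\log(n^3/\alpha)$.

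\subsection*{Other composite likelihoods}

One might try to avoid the limit by using fewer subsets, larger subsets, or weights. Let $T_1,\dots,T_g$ be the gene trees. A \textit{composite likelihood of order $r$} is
\[
\sum_{S:\ 4\leq|S|\leq r}w_S\sum_{i=1}^g\log\PP_N(T_i|_S),
\]
where $T_i|_S$ is the restriction of $T_i$ to $S$. The weights $w_S\geq0$ are not all zero and do not depend on the data. They may depend on $n$ and $g$, and so may $r$.

\begin{theorem}\label{thm:all}
There is $c_2=c_2(f)$ such that the following holds for all $n\geq20$ and $g\geq1$.
\begin{enumerate}
\item[(a)] For every composite likelihood of order $r$, there is a network $N_0$ that satisfies \textbf{A2} and has one hybridization, for which the probability that some maximizer over $\NN_1$ has the topology of $N_0$ is at most
\[
c_2\big(\sqrt{g\,(r/n)^3}+1/\sqrt g\,\big).
\]
\item[(b)] For every $p\geq1$ the same holds for the minimizers of $\|\dev\|_p$, with $(r/n)^3$ replaced by $n^{-3/p}$.
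\end{enumerate}
\end{theorem}

Define the worst-case requirement of a method as the least $g_0$ such that, for all $g\geq g_0$ and given $h$, it recovers every topology under \textbf{A2} with probability at least $3/4$. Theorems~\ref{thm:upper} and~\ref{thm:all} give the following requirements.
\begin{center}
\begin{tabular}{ll}
Method & Genes\\ \hline
Maximum pseudolikelihood & $\Theta(n^3)$\\
Any composite likelihood of order $r$ & $\Omega((n/r)^3)$\\
Full likelihood & $O(n\log n)$\\
Power score, fixed $p$ & $\Theta(n^{3/p})$\\
Power score, $p=\log(4n^3)$ & $O(\log n)$
\end{tabular}
\end{center}

\section*{Discussion}

\paragraph{Adding taxa.}
A hybridization that satisfies \textbf{A2} in a small clade can be recovered from a bounded number of genes, by analyzing the clade with one outside taxon. Corollary~\ref{cor:yule} shows that the same method loses it when the rest of a large phylogeny is included. The absence of recent gene flow from a large MPL network is therefore weak evidence that none occurred.

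\paragraph{Choosing the number of hybridizations.}
In Corollary~\ref{cor:yule} the true hybridization is missing for each fixed $h_m$. So no rule that chooses among the MPL networks over a fixed range of $h_m$ can find it, whether it uses a slope heuristic, a penalty or cross-validation. The score itself has to change. The estimate \eqref{eq:hhat} has a further guarantee that needs neither assumption: for every level-1 network and every $g$, it exceeds the true number with probability at most $\alpha$ (Lemma~\ref{lem:tail}).

\paragraph{Quartets and their combination.}
The loss comes from adding the deviances, since the same quartet counts suffice with logarithmically many genes. A logarithmic bound is to be expected for methods that test each 4-taxon set separately, such as NANUQ \cite{NANUQ}, by the union bound used in \cite{SRM2018}. Theorem~\ref{thm:upper} shows that it is also available from a single score on networks. Our lower bounds do not cover weights learned from the data, divide-and-conquer methods, or searches that forbid small inheritance probabilities.

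\paragraph{Limitations.}
Our results concern global optima and error-free gene trees. They say nothing about the running time of a search, and simulations would be needed to find the values of $n$ at which the limit matters in practice. Recovery is not proved for cycles with fewer than 5 nodes, some of which are not identifiable \cite{SLA,ABGR2024}. We do not know whether $n\log n$ is the true order for the full likelihood.

\newpage
\section*{\LARGE S1 Text: Supplementary Material}
\appendix

\section{The deviance of the true network}

Write $X_s$ for the vector of the three counts on $s$. Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
\|X_s-g\,\cf_s(N)\|_1\leq\sqrt{2g\,\dev_s(N)} .
\end{equation}
By the Cauchy--Schwarz inequality, any collection $\mathcal S$ of 4-taxon sets then satisfies
\begin{equation}\label{eq:cs}
\sum_{s\in\mathcal S}\|X_s-g\,\cf_s(N)\|_1\leq\sqrt{2g\,|\mathcal S|\,\dev(N)} .
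\end{equation}

\begin{lemma}\label{lem:tail}
For every $N_0$, $s$ and $g$, we have $\PP(\dev_s(N_0)\geq t)\leq4\exp(-t/2)$. Hence $\EE\,\dev_s(N_0)^p\leq(8p)^p$ for $p\geq1$, and $\PP(\|\dev(N_0)\|_p>\tau)\leq\alpha$.
\end{lemma}

\begin{proof}
By the chain rule for relative entropy, $\dev_s(N_0)$ is a sum of two binomial deviances: that of the first count, and that of the second count given the first. By Chernoff's bound, each is at least $t/2$ with probability at most $2\exp(-t/2)$. Integration gives $\EE\,\dev_s(N_0)^p\leq4\cdot2^p\,\Gamma(p+1)\leq(8p)^p$. The last claim is Markov's inequality, which needs no independence between the sets.
\end{proof}

\section{The gain from one more hybridization}

This section proves Theorem~\ref{thm:gain}. We use a large constant $K$ and a small constant $\delta>0$, both fixed while $n\to\infty$. Constants in $O(\cdot)$ may depend on $h_m,L,\varepsilon,f,F$ and $K$, but not on $\delta$. All $o(\cdot)$ terms are uniform over the networks and data sets considered.

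\subsection{A part of the fitted network without cycles}

The true network has $J=2^{L-3}$ nodes at depth $L-3$. By \textbf{A1}, the clade below each can be written as $(((A,B),C),D')$, where the four subclades have at least $\varepsilon n$ taxa each. We call this a \textit{module}, and let $D\supseteq D'$ be the set of all taxa outside $A\cup B\cup C$.

A network $N$ is \textit{regular} at a module if it has a directed path from a point $w$ on an edge, through a node $v$, to a node $u$, with the following properties.
\begin{itemize}
\item The path meets no cycle.
\item The length from $w$ to $v$ is $f/2$, and the length from $v$ to $u$ lies in $[f/2,2F]$.
\item Let $A^\circ,B^\circ$ be the child clades of $u$, let $C^\circ$ be the child clade of $v$ off the path, and let $D^\circ$ be the set of taxa not below $w$. These four sets differ from $A,B,C,D$ in $o(n)$ taxa.
\end{itemize}

\begin{lemma}\label{lem:regular}
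If $N\in\NN_{h_m-1}$ and $\sum_s\|\cf_s(N)-\cf_s(N_0)\|_1=O(n^4/\sqrt g)$, then for large $n$ the network $N$ is regular at some module.
\end{lemma}

\begin{proof}
Call $s$ \textit{good} if its term in the sum is at most $g^{-1/4}$. All but $o(n^4)$ sets are good. In module $j$, choose taxa $a,b,c,d$ uniformly from $A,B,C,D'$. Let $Z_j$ be the set of these four, and let $Z=\bigcup_jZ_j$. By Markov's inequality we can fix a choice such that all 4-subsets of $Z$ are good, and all but $o(n)$ other taxa form a good set with every triple from $Z$. On $Z$, the true network induces a tree $T$ with internal edges of length at least $f$.

Suppose that a good set has, under $N_0$, one CF that exceeds the other two by at least $1-\exp(-f)$. Then under $N$ only those other two CFs can be equal. So if $N$ resolves this set by a cut edge, or along the non-hybrid part of a cycle, it resolves it as $N_0$ does. We call this \textit{agreement}. In particular, whenever a cut edge of $N$ divides $Z$, it induces a split of $T$.

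Say that a cycle of $N$ \textit{separates} $Z_j$ if $Z_j$ meets two of its blocks. We claim that no cycle separates four of the $Z_j$. Suppose one does, and let $Y$ be the intersection of $Z$ with a block that meets one of these four sets $Z_j$. Both $Y$ and $Z_j$ are sides of splits of $T$. Since $Y$ contains neither $Z_j$ nor $Z\setminus Z_j$, compatibility gives $Y\subseteq Z_j$. So three of the four sets avoid the hybrid block, and we can take two taxa from each so that all six are in distinct non-hybrid blocks. These six taxa form a caterpillar in $N$ and a tree with three cherries in $T$, contrary to agreement.

At least $J-3(h_m-1)\geq3$ sets $Z_j=\{a,b,c,d\}$ are therefore separated by no cycle. For such a set, the paths of $N$ between its members meet no cycle. Take any $x\in Z\setminus Z_j$. By agreement, $b$, $c$ and $x$ branch off the path from $a$ to $d$ in this order, at nodes that we call $u$, $v$ and $v'$. Let $N^j$ consist of the edge that leaves $v'$ toward $v$ and everything beyond it. It contains $a,b,c$ but not $d,x$, and only one split of $T$ does so. Hence $N^j$ meets $Z$ in exactly $\{a,b,c\}$. Two parts cut off by cut edges are nested, or disjoint, or together contain all taxa. So the parts $N^j$ are disjoint, and we can choose $j$ such that $N^j$ does not contain the root. The path from $v'$ through $v$ to $u$ is then directed.

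The good sets $\{a,b,c,d\}$ and $\{a,c,d,x\}$ show that its two segments have lengths in $[f-o(1),F+o(1)]$. Let $w$ be a point on it at distance $f/2$ above $v$. Finally, let $x'$ be a taxon that forms good sets with all triples from $Z$. If $x'\in A$, then $y(ax'|bc)\leq\exp(-f)$ in $N_0$, and agreement gives $x'\in A^\circ$. The cases $x'\in B$ and $x'\in C$ follow in the same way from $bx'|ac$ and $cx'|ad$. If $x'\in D$, then $y(ac|dx')\leq\exp(-f)$ in $N_0$. So in $N$ the taxon $x'$ branches off the path from $v$ to $d$ at distance at least $f-o(1)$ from $v$, and $x'\in D^\circ$.
\end{proof}

\subsection{Three hybrid edges whose effects cancel}

\begin{lemma}\label{lem:score}
Let $N\in\NN_{h_m-1}$ be regular at a module and let $0<\delta<1-\exp(-f/2)$. There are numbers $\psi_q=O(1)$, which do not depend on the data, with two properties.
\begin{enumerate}
\item[(i)] $\psi_{ac|bd}-\psi_{ad|bc}\geq3\delta$ for all $(a,b,c,d)\in A^\circ\times B^\circ\times C^\circ\times D^\circ$.
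\item[(ii)] If a table of counts satisfies $\dev(N)=O(n^4)$ and $\dev(N)\leq\dev^*_{h_m}+\eta^2n^4$, with $0<\eta\leq1$, then
\[
\Big|\sum_qX_q\psi_q\Big|=O\big(\eta+\delta^2+o(1)\big)\sqrt g\,n^4 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\kappa=1-\delta$. Let $w_\kappa$ be a point of the path at distance $-\log\kappa$ above $v$, and let $-\log z$ be the length from $v$ to $u$. We define four families $N_i(\gamma)\in\NN_{h_m}$, for $\gamma\in[0,1]$. The first three add a hybrid edge of length 0 and inheritance probability $\gamma$.
\begin{itemize}
\item In $N_1$ it goes from $w_\kappa$ to the top of the edge joining $u$ to $A^\circ$.
\item In $N_2$ it goes from $w_\kappa$ to the top of the edge joining $u$ to $B^\circ$.
\item In $N_3$ it goes from the top of the edge joining $u$ to $B^\circ$ to the top of the edge joining $v$ to $C^\circ$.
\item In $N_4$, the value $z_e$ of one edge between $v$ and $u$ is multiplied by $1-\gamma$.
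\end{itemize}
At $\gamma=0$ all four have the CFs of $N$.

\textit{Bounded derivatives.} We first show that $\cf_q(N_i(\gamma))=O(\cf_q(N))$ for all $\gamma$. Deleting the path from $w$ to $u$ leaves parts that were attached to it by cut edges. If three taxa of $q$ lie in one part, its CF does not change, by F1. If the four taxa lie in different parts, then $\cf_q(N)\geq\exp(-2F-f)/3$. Otherwise a cut edge separates two taxa from the other two. By F1, their value $y$ is a factor that does not change times a factor $y'\leq5/4$ coming from the path, and $y'\geq\exp(-2F-f)$ at $\gamma=0$. This covers the two equal CFs, and the third is at least $1/6$.

Each $\cf_q(N_i(\gamma))$ is a polynomial in $\gamma$ of bounded degree, so its coefficients are also $O(\cf_q(N))$. Thus
\[
\cf_q(N_i(\gamma))=\cf_q(N)\big(1+\gamma\psi^i_q+O(\gamma^2)\big),\qquad\psi^i_q=O(1).
\]
Quartets with $\cf_q(N)=0$ have $X_q=0$ in (ii), and we set $\psi^i_q=0$ for them. The CFs on each set add up to 1, so
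\[
U_i:=\sum_qX_q\psi^i_q=\sum_q\big(X_q-g\,\cf_q(N)\big)\psi^i_q .
\]
For small $\gamma$, the assumption in (ii) gives
\[
\eta^2n^4\geq\ell(N_i(\gamma))-\ell(N)\geq\gamma U_i-O(\gamma^2gn^4).
\]
Taking $\gamma=\eta/\sqrt g$, we get the one-sided bounds
\begin{equation}\label{eq:onesided}
U_i\leq O(\eta)\sqrt g\,n^4,\qquad i=1,\dots,4 .
\end{equation}

\textit{Cancellation.} Define
\[
\phi=\psi^1+\psi^2+\mu\psi^3+\lambda\psi^4,\qquad
\mu=\frac{\delta}{1-z},\qquad\lambda=\frac{2+2\delta}{z}-2 .
\]
Both $\mu$ and $\lambda$ are positive and $O(1)$. We claim that $\phi_q=O(\delta^2)$ when all taxa of $q$ lie in $A^\circ\cup B^\circ\cup C^\circ\cup D^\circ$.

The sum $\psi^1+\psi^2$ is the logarithmic derivative for the model in which every lineage that reaches $u$ is diverted to $w_\kappa$ with probability $\gamma$. In $N_3$, every lineage that reaches $v$ from $C^\circ$ is diverted to $u$ with probability $\gamma$. So only three groups matter: $A^\circ\cup B^\circ$, $C^\circ$ and $D^\circ$. We denote their members by $x,x'$, by $c,c'$ and by $d,d'$. Sets with three or more taxa in one group are unaffected, by F1. For the other sets, the table gives the part $y'$ of $y$ that comes from the path between $w_\kappa$ and $u$, followed by the derivatives of $\log y$ at $\gamma=0$.
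\[
\begin{array}{c|c|ccc|c}
 & y' & \psi^1+\psi^2 & \psi^3 & \psi^4 & \phi\\ \hline
xx'|cd & z & (3-\kappa)/z-2 & 1/z-1 & -1 & 0\\
cc'|xd & 1 & \kappa-1 & 1-z & 0 & 0\\
dd'|xc & \kappa & 1/\kappa-1 & z-1 & 0 & \delta^2/\kappa\\
xx'|cc' & z & 2/z-2 & 2/z-2 & -1 & 0\\
xx'|dd' & z\kappa & 2/(z\kappa)-2 & 0 & -1 & 2\delta^2/(z\kappa)\\
cc'|dd' & \kappa & 0 & 0 & 0 & 0
\end{array}
\]
Each entry for a diversion equals $m(y''/y'-1)$, where $m$ lineages can be diverted and $y''$ is the value of $y'$ when exactly one is. For example, diverting one lineage in the first row gives the tree $xd|x'c$ or $x'd|xc$, with internal length $-\log\kappa$. Then $xx'|cd$ has probability $\kappa/3$, so $y''=(3-\kappa)/2$. Down the column $\psi^1+\psi^2$, the first five values of $y''$ are $(3-\kappa)/2,\kappa,1,1,1$. Down the column $\psi^3$, the first four are $1,(3-z)/2,z\kappa,1$, and the last is $\kappa$. In the two remaining entries $m=0$.

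The table gives $\phi_q$ for the two quartets with CF $y/3$. For the third quartet it is multiplied by $-2y/(3-2y)$, which lies in $[-5,0]$. This proves the claim.

Only $o(n^4)$ sets contain a taxon outside the four groups, and on them $\phi_q=O(1)$. So \eqref{eq:cs} gives
\[
|U_1+U_2+\mu U_3+\lambda U_4|=O\big(\delta^2+o(1)\big)\sqrt g\,n^4 .
\]
Together with \eqref{eq:onesided} for $i=1,3,4$, this bounds $U_2$ from below, and \eqref{eq:onesided} for $i=2$ bounds it from above. Hence (ii) holds for $\psi=\psi^2$.

For (i), diverting $b$ replaces the tree $ab|cd$ by the tree $ac|bd$ with internal length $-\log\kappa$. Therefore $\psi^2_{ac|bd}-\psi^2_{ad|bc}=(1-\kappa)/(z/3)\geq3\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gain}}

\paragraph{Fair coins in the data.}
Call a gene \textit{free} at a module if three things happen in $N_0$. The lineages of each of $A$, $B$ and $C$ merge into one by the top of the edge above that clade. The resulting lineages of $A$ and $B$ do not coalesce in the edge above $A\cup B$. All three then coalesce in the edge above $A\cup B\cup C$.

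The probability that the coalescent reaches a single lineage by time $f$ is bounded below, whatever the initial number of lineages \cite{Kingman}. So a gene is free with probability at least some $\rho=\rho(f,F)>0$. In a free gene, the first pair to coalesce is $AB$, $AC$ or $BC$ with equal probabilities, independently of the rest of the gene tree.

For module $j$, let $m_j$ be the number of free genes with first pair $AC$ or $BC$, and let $\sigma_j$ be the number with first pair $AC$. Let $\mathcal F_j$ record everything except which of the two pairs came first in these $m_j$ genes. Given $\mathcal F_j$, the variable $\sigma_j$ is binomial with parameters $m_j$ and $1/2$, and the table of counts is a function $X(\sigma_j)$. The two versions of a gene tree differ by one nearest-neighbor interchange. So raising $\sigma_j$ by one raises $X_{ac|bd}$ by one and lowers $X_{ad|bc}$ by one for each $(a,b,c,d)\in A\times B\times C\times D$, and changes no other count.

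Let $\mathcal T$ be the event that $\dev(N_0)\leq Kn^4$ and that, for every $j$, each of the three first pairs occurs in at least $\rho g/4$ free genes and $|\sigma_j-m_j/2|\leq K\sqrt g$. By Lemma~\ref{lem:tail} and Chebyshev's inequality,
\begin{equation}\label{eq:typical}
\PP(\mathcal T^c)\leq1/K+J/K^2+o(1).
\end{equation}
Let $\mathcal B$ be the event that $\mathcal T$ holds and $\dev^*_{h_m-1}-\dev^*_{h_m}\leq\xi_nn^4$. Since $N_0\in\NN_{h_m}$, on $\mathcal B$ any minimizer $N$ over $\NN_{h_m-1}$ has $\dev(N)\leq(K+\xi_n)n^4$. By \eqref{eq:cs} for $N$ and for $N_0$, Lemma~\ref{lem:regular} applies. So $\mathcal B=\bigcup_j\mathcal B_j$, where $\mathcal B_j$ adds the condition that some minimizer is regular at module $j$.

Fix $j$ and condition on $\mathcal F_j$. Let $\sigma$ and $\sigma'$ be two values of $\sigma_j$ for which $\mathcal B_j$ occurs, with minimizers $N$ and $N'$ regular at $j$. We will show that $\sigma$ and $\sigma'$ are close.

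\paragraph{One network is nearly optimal for both data sets.}
Write $\ell_\sigma$ for the log-pseudolikelihood of the table $X(\sigma)$. Then
\begin{equation}\label{eq:slope}
\ell_{\sigma'}(N)-\ell_\sigma(N)=(\sigma'-\sigma)\sum_{A\times B\times C\times D}\log\frac{\cf_{ac|bd}(N)}{\cf_{ad|bc}(N)} .
\end{equation}
The terms with $(a,b,c,d)\in A^\circ\times B^\circ\times C^\circ\times D^\circ$ vanish by F1, so only $o(n^4)$ terms remain. For a set $s$ in this sum, the three frequencies $x_q=X_q(\sigma)/g$ are at least $\rho/4$. With $t_q=\log(\cf_q(N)/x_q)$ we have
\[
\dev_s(N)/g=\sum_{q\text{ on }s}x_q\big(\exp(t_q)-1-t_q\big),
\]
and therefore $|t_q|=O\big(\sqrt{\dev_s(N)/g}+\dev_s(N)/g\big)$. The same holds for $N_0$, under which $ac|bd$ and $ad|bc$ have equal CFs. So the term of $s$ in \eqref{eq:slope} is $O(\sqrt{d_s}+d_s)$, where $d_s=(\dev_s(N)+\dev_s(N_0))/g$. As $\sum_sd_s=O(n^4/g)$, the Cauchy--Schwarz inequality bounds the sum in \eqref{eq:slope} by
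\[
o(n^4/\sqrt g)+O(n^4/g)=o(n^4/\sqrt g).
\]
Since $|\sigma-\sigma'|\leq2K\sqrt g$, we get $|\ell_{\sigma'}(N)-\ell_\sigma(N)|=o(n^4)$. By symmetry the same holds for $N'$. Hence
\[
\ell_{\sigma'}(N)\geq\ell_\sigma(N)-o(n^4)\geq\ell_\sigma(N')-o(n^4)\geq\ell_{\sigma'}(N')-o(n^4).
\]
So the single network $N$ satisfies the conditions of Lemma~\ref{lem:score}(ii) for both $X(\sigma)$ and $X(\sigma')$, with $\eta=o(1)$.

\paragraph{Conclusion.}
Let $\psi$ be the numbers that Lemma~\ref{lem:score} gives for $N$. By its parts (i) and (ii),
\[
|\sigma-\sigma'|\,\big(3\delta\varepsilon^4-o(1)\big)n^4
\leq\Big|\sum_q\big(X_q(\sigma)-X_q(\sigma')\big)\psi_q\Big|
=O\big(\delta^2+o(1)\big)\sqrt g\,n^4 .
\]
For large $n$, the values of $\sigma_j$ for which $\mathcal B_j$ occurs therefore lie in an interval of length $O(\delta\sqrt g)$. If there is any such value then $m_j\geq\rho g/2$, so each has conditional probability $O(1/\sqrt g)$. Thus $\limsup\PP(\mathcal B_j)=O(\delta)$. Letting $\delta\to0$ gives $\PP(\mathcal B)\to0$ for every $K$. Letting $K\to\infty$ in \eqref{eq:typical} completes the proof. \qed

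\section{The cost of removing a recent hybridization}

\subsection{Proof of Theorem~\ref{thm:limit}}

Let $N$ be an MPL network with a cut edge $e$ that has, on one side, a cycle and a set $G'$ of at most $m$ taxa. In part (b), $G'\subseteq G$ and $m=|G|$. We build $N'\in\NN_{h_m-1}$ by replacing that side with a tree whose edges all have length 0. If the root was on that side, we move it to $e$. If $|G'|\geq2$, we also replace $z_e$ by
\[
z'=\min\Big(1,\ z_e\max_{a,b\in G'}y_{ab}\Big).
\]
Since $\dev^*_{h_m-1}-\dev^*_{h_m}\leq\ell(N)-\ell(N')$, Theorem~\ref{thm:gain} reduces the proof to showing that this loss is $o(n^4)$ in probability, uniformly in $N$ and $G'$.

Sets with at most one taxon in $G'$ are unaffected, by F1. At most $m^3n$ sets have three or more taxa in $G'$. Their new CFs are $1/3$, so each loses at most $g\log3$.

Now let $s=\{a,b,c,d\}$ have exactly $a$ and $b$ in $G'$. Let $y_s$ and $y'_s=z'y_{cd}$ be its values of $y$ in $N$ and $N'$, and let $M_s=X_{ac|bd}+X_{ad|bc}$. By F1, $\frac45y_s\leq y'_s\leq\frac54$. So the loss on $s$ is at most
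\[
M_s\log\tfrac54-g\log\big(1-\tfrac23y'_s\big)\leq M_s+2gy'_s .
\]
Summing over these sets and writing $M=\sum_sM_s$, we find
\begin{equation}\label{eq:loss}
\ell(N)-\ell(N')\leq2gm^3n+M+2g\sum_sy'_s .
\end{equation}
This is always $O(gm^2n^2)$, which proves (a).

For (b) we must bound $\sum_sy'_s$, although the fitted edge lengths are unknown. The definition of $z'$ gives $\sum_sy'_s\leq m^2\sum_sy_s$. Lengthening $e$ by $t$ multiplies every $y_s$ by $\exp(-t)$, changes no other set, and cannot increase $\ell(N)$. The derivative at $t=0$ gives
\[
\sum_s(g-M_s)\frac{2y_s/3}{1-2y_s/3}\leq M,
\qquad\mbox{so}\qquad
g\sum_sy_s\leq\tfrac32M+\tfrac54M\leq3M .
\]
For bounded $m$, the loss \eqref{eq:loss} is therefore $O(gn+M)$. Let $M_G$ be defined like $M$, with $G$ in place of $G'$. Then $M\leq M_G+gm^3n$ and $\EE M_G=\frac23g\Lambda$. Markov's inequality and the assumption $g(n+\Lambda)=o(n^4)$ prove (b). \qed

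\subsection{Proof of Corollary~\ref{cor:yule}}

In the Yule model, a clade of size $m$ splits into sizes $i$ and $m-i$, with $i$ uniform on $\{1,\dots,m-1\}$. So for fixed $L$ and all large $n$, \textbf{A1} holds with probability as close to 1 as we wish, once $\varepsilon$ is small. Theorems~\ref{thm:gain} and~\ref{thm:limit} hold along every sequence of networks that meets their conditions, so we may apply them conditionally on $N_0$. Theorem~\ref{thm:gain} shows that MPL networks have exactly $h_m$ hybridizations. As $\Lambda=O(n^2)$, Theorem~\ref{thm:limit}(b) settles the case $g=o(n^2)$. It remains to show that $\Lambda/n$ is bounded in probability when $f>1/2$.

Let $1=n_0<n_1<\cdots$ be the clade sizes of the successive ancestors of the chosen leaf in the Yule tree, which has $n'$ leaves. At most $n_kn$ pairs $\{c,d\}$ first meet these clades at ancestor $k$, and for such a pair $y(ab|cd)\leq\exp(-fk)$. Hence
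\begin{equation}\label{eq:lambda}
\Lambda\leq|G|^2\,n\sum_kn_k\exp(-fk).
\end{equation}
Going down toward a uniform leaf, size $m$ is followed by size $i<m$ with probability $2i/(m(m-1))$. Consider also the increasing Markov chain with $\nu_0=1$ and
\[
\PP(\nu_{k+1}>m\mid\nu_k=i)=\frac{i(i+1)}{m(m+1)},\qquad m\geq i .
\]
It moves from $i$ to $m>i$ with probability $\frac{2i}{m(m-1)}\cdot\frac{i+1}{m+1}$. Along a path the second factors telescope. It follows that $(n_k)$ has the law of $(\min(\nu_k,n'))$, stopped on reaching $n'$.

We can realize $\nu_{k+1}$ as the least $m$ with $m(m+1)\geq\nu_k(\nu_k+1)/V_k$, for independent uniform variables $V_k$ on $(0,1)$. Since $\nu_k\to\infty$, we have $\log(\nu_{k+1}/\nu_k)=-\frac12\log V_k+o(1)$. By the law of large numbers, $k^{-1}\log\nu_k\to1/2$ almost surely. So $\sum_k\nu_k\exp(-fk)$ is almost surely finite for $f>1/2$. It does not depend on $n$ and it dominates the sum in \eqref{eq:lambda}. \qed

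\section{Identifiability from the sets that contain one taxon}

The exponent 3 in Theorem~\ref{thm:upper} comes from the fact that a wrong topology fits badly on at least $n/4$ sets. The next lemma proves this. It is a quantitative version, under \textbf{A2}, of the identifiability theorem of \cite{Banos2019}. It uses only the sets through one taxon, a device found for instance in \cite{KP2014}, and it allows the competing network to have degenerate parameters.

\begin{lemma}\label{lem:sep}
There is $\varepsilon_0=\varepsilon_0(f,\gamma_0)>0$ with the following property. Let $N_0$ satisfy \textbf{A2} and have $h$ hybridizations, let $N\in\NN_h$, and let $x$ be a taxon. If $\|\cf_s(N)-\cf_s(N_0)\|_1<\varepsilon_0$ for all $s$ containing $x$, then $N$ has the topology of $N_0$.
\end{lemma}

\begin{proof}
We write $\approx$ for equality up to $O(\varepsilon_0)$, and call a quantity \textit{large} if it is bounded below by a positive constant. All constants depend only on $f$ and $\gamma_0$.

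Consider four taxa in distinct blocks of a cycle of $N_0$. We call the set \textit{cyclic} if it meets the hybrid block. By F2, a cyclic set has two large excesses, and the quartet with excess 0 reveals its circular order. A set that avoids the hybrid block has one large excess and two zero excesses. We will use the following consequence.
\begin{quote}
(O) If $a,b$ lie in different blocks of a cycle of $N_0$, there are $c,d$ in two further blocks such that $|\cf_{ac|bd}-\cf_{ad|bc}|$ is large.
\end{quote}
Indeed, there are at least three further blocks. So we can form a cyclic set in which $a$ and $b$ are adjacent, unless their blocks are the two neighbors of the hybrid block. In that case we take $c,d$ from two non-hybrid blocks between them.

\smallskip
\textit{Step 1: every split given by a cut edge of $N$ is given by a cut edge of $N_0$.}
Let $S|S^c$ be such a split of $N$, with $x\in S^c$ and $|S|\geq2$. By F1 applied to $N$, the CFs of $N_0$ satisfy, for distinct $a,b\in S$ and $c,d\in S^c\setminus\{x\}$,
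\[
\mbox{(i)}\quad\cf_{xa|bc}\approx\cf_{xb|ac},\qquad\qquad
\mbox{(ii)}\quad\cf_{\{x,c,d,a\}}\approx\cf_{\{x,c,d,b\}} .
\]
We claim that for each cycle of $N_0$, either $S$ or $S^c$ lies within one block.

Take five taxa from distinct blocks, including $x$ and meeting the hybrid block. They induce a 5-node cycle, to which (O) applies. If $S$ contained exactly three of them, (i) would contradict (O) for the other two. Suppose that $S$ contains exactly two, $a$ and $b$. Neither is in the hybrid block, or only one of the sets in (ii) would be cyclic. So both sets are cyclic with the same order, and $a,b$ are adjacent among the five. A cyclic set containing $a,b,x$ then contradicts (i).

Now choose one taxon from each of the $k\geq5$ blocks, using $x$ for its own block. By the previous paragraph, the number chosen from $S$ is at most 1 or equal to $k-1$. Changing one choice changes this number by at most 1, so the same alternative holds for all choices. In the second alternative, $S^c$ lies within the block of $x$. In the first, $S$ meets at most one block other than that of $x$. Suppose it contains $a$ in such a block and also $b$ in the block of $x$. Choose $c,d$ by (O) for the pair $x,a$. They lie in $S^c$, and $\cf_{xc|bd}=\cf_{xd|bc}$ by F1, which contradicts (ii). This proves the claim.

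Contract each cycle of $N_0$ to a node, which gives the tree of blobs \cite{ABMR2023}, and root this tree at $x$. Consider the lowest node whose descendants include $S$, and suppose that it has a descendant $c\notin S$. By the claim, this node is not a cycle. So it has two children, with $c$ and some $a\in S$ below one, and some $b\in S$ below the other. The claim also rules out a cycle that has $a$ and $c$ in two non-hybrid blocks and $b,x$ in its hybrid block. By F1, $y(ac|bx)\leq\exp(-f)$, which contradicts (i). So $S$ is the full set of descendants, and Step 1 is proved.

\smallskip
\textit{Step 2: reduction to one cycle.}
By Step 1, the tree of blobs of $N$, with nodes of degree 2 suppressed, is a contraction of that of $N_0$. Each cycle of $N_0$ is mapped to a node of degree at least 5, which must be a cycle of $N$. Keep one taxon from each block of that cycle of $N$, including $x$. By F1 we may replace these blocks by pendant edges in both networks. Then $N$ is a single cycle with pendant leaves, while $N_0$ satisfies \textbf{A2} and has at least one cycle.

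It is enough to show that these two reduced networks have the same topology. For then the $h$ cycles of the original $N_0$ are matched with $h$ distinct cycles of the original $N$, which has no others. Its remaining internal nodes have degree 3, so no edge was contracted into them. From now on we work with the reduced networks, and we let $r$ be the hybrid leaf of $N$.

\smallskip
\textit{Step 3: $N_0$ has one cycle, with hybrid block $\{r\}$.}
Let $H$ be the hybrid block of any cycle of $N_0$. In $N$, a set without $r$ has at most one nonzero excess. So every cyclic set that contains $x$ contains $r$. By F2, it follows that both inheritance probabilities of $N$ are large. Also, $1-z_{ab}$ is large in $N$ whenever $a,b\neq r$ belong to such a set.

If $r\neq x$, then $H=\{r\}$, since otherwise some cyclic set would contain $x$ and avoid $r$. Now let $r=x$. If $x\notin H$, take $a,b,c$ in three other non-hybrid blocks. Each pair of them lies in a cyclic set with $x$. So $\{x,a,b,c\}$ has two large excesses in $N$ but only one nonzero excess in $N_0$, a contradiction. Thus $x\in H$. If $H$ contains another taxon $x'$, take $a,b$ in two non-hybrid blocks such that $x,x',a,b$ is their circular order in $N$. Then $\cf_{xb|x'a}-\cf_{xa|x'b}$ is large in $N$ and zero in $N_0$, again a contradiction. So $H=\{r\}$ in all cases, and only one cycle can have this hybrid block.

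\smallskip
\textit{Step 4: the other blocks.}
Choose a representative from each non-hybrid block of $N_0$, including $x$ if $x\neq r$. The cyclic sets that contain $x$ have the same circular order in both networks, and this determines the order of all representatives. It remains to show that each block is a single taxon.

Suppose that a block has more taxa. It is a tree, attached by an edge with $z_e=\zeta\leq\exp(-f)$. Take $a,a'$ on different sides of its first node, with $a=x$ if $x$ is in this block. Take $b,c$ in two other non-hybrid blocks so that $x\in\{r,a,b,c\}$. If $x\in\{r,a\}$, we choose $b$ and $c$ on the same side of $a$.

One of $\{r,a,a',b\}$ and $\{r,a,a',c\}$ contains $x$. In $N_0$ its only nonzero excess belongs to the quartet that pairs $a$ with $a'$, and this excess is large. By F2, this forces $z_{aa'}\approx1$ in $N$. Since $1-z_{ab}$ and $1-z_{ac}$ are large in $N$, neither $b$ nor $c$ lies between $a$ and $a'$. So on $\{r,a,a',b,c\}$ the CFs of $N$ agree, up to $O(\varepsilon_0)$, with those of a network that has the topology induced by $N_0$ but has $\zeta=1$.

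We finish by showing that on this 5-taxon topology the sets containing $x$ determine $\zeta$ up to $O(\varepsilon_0)$. If $a$ lies between $b$ and $c$, then $x\in\{b,c\}$ and $y(aa'|bc)=\zeta$. Otherwise let the order be $r,a,b,c$. This set contains $x$ and has the large excesses $E_1=\gamma(1-z_{ab})$ and $E_2=(1-\gamma)(1-z_{bc})$. Averaging over the two parents of $r$ gives
\[
y(aa'|bc)=\zeta z_{ab},\qquad
y(aa'|rb)=\zeta z_{ab}+\zeta E_1,\qquad
y(aa'|rc)=\zeta z_{ab}(1-E_2)+\zeta E_1 .
\]
At least two of these three sets contain $x$. Any two of the equations form a linear system in $\zeta z_{ab}$ and $\zeta$, with determinant $E_1$ or $E_1E_2$, which is large. So $\zeta\approx1$ in $N_0$, which is false when $\varepsilon_0$ is small enough.
\end{proof}

\section{Upper bounds on the number of genes}

By Lemma~\ref{lem:sep}, if $N\in\NN_h$ has the wrong topology, then every taxon lies in a set $s$ with
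\begin{equation}\label{eq:far}
\|\cf_s(N)-\cf_s(N_0)\|_1\geq\varepsilon_0 .
\end{equation}
So there are at least $n/4$ such sets.

\subsection{Proof of Theorem~\ref{thm:upper}(a)}

By Lemma~\ref{lem:tail}, $\|\dev(N_0)\|_p\leq\tau$ with probability at least $1-\alpha$. On this event, suppose that $N\in\NN_h$ has the wrong topology and $\|\dev(N)\|_p\leq\tau$. By \eqref{eq:pinsker}, each set that satisfies \eqref{eq:far} has deviance at least $g\varepsilon_0^2/8$ under $N$ or under $N_0$. Hence
\[
\frac n4\Big(\frac{g\varepsilon_0^2}{8}\Big)^p\leq2\tau^p,
\qquad\mbox{so}\qquad
g<64\,\varepsilon_0^{-2}\,p\,(n^3/\alpha)^{1/p}.
\]
This is impossible if $c_1\geq64\varepsilon_0^{-2}$. So every network in $\NN_h$ with score at most $\tau$ has the topology of $N_0$, and $N_0$ is such a network. Both claims follow. \qed

\subsection{Proof of Theorem~\ref{thm:upper}(b)}

Under \textbf{A2} we have $h\leq n$. So $\NN_h$ involves $\exp(O(n\log n))$ rooted graphs, each with at most $6n$ parameters in $[0,1]$. On each graph, the probability of a given data set is a polynomial of degree at most $gn^2$ in each parameter.

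Markov's inequality for polynomials states that $\max|P'|\leq2d^2\max|P|$ on $[0,1]$ when $P$ has degree at most $d$ \cite{BE1995}. So a grid of spacing $1/(24g^2n^5)$ contains, for every data set, a point whose likelihood is at least half the maximum on that graph. Let $\mathcal G$ be the union of these grids over all graphs with the wrong topology. Then $|\mathcal G|\leq\exp(O(n\log(ng)))$.

Let $\mathcal E$ be the event that $\|X_s/g-\cf_s(N_0)\|_1<\varepsilon_0/2$ for all $s$, and put $\beta=4\exp(-g\varepsilon_0^2/16)$. By \eqref{eq:pinsker} and Lemma~\ref{lem:tail}, $\PP_{N_0}(\mathcal E^c)\leq n^4\beta$. By these and \eqref{eq:far}, $\PP_N(\mathcal E)\leq\beta$ for each $N\in\mathcal G$.

If a wrong topology maximizes the likelihood of a data set $\omega$, then $\PP_{N_0}(\omega)\leq2\sum_{N\in\mathcal G}\PP_N(\omega)$. Summing over such $\omega\in\mathcal E$ shows that the error probability is at most $(n^4+2|\mathcal G|)\beta$. For large enough $c_1$ and $g\geq c_1n\log n$, this is at most $\exp(-g/c_1)$. \qed

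\section{Lower bounds for other scores}

We prove Theorem~\ref{thm:all}. As in \cite{SRM2018}, long edges make many subsets carry the same observation. We first let these edges be infinite. The event of recovery is a fixed set of data sets, whose probability is continuous in the $z_e$. So the bounds also hold for long finite edges, after increasing $c_2$.

\paragraph{The true network.}
Divide the taxa into clades $A,B,C,D$ with at least $n/5$ taxa each, arranged as $((A,B),(C,D))$. The two edges at the root have total length $f$. Inside $A$, a 4-taxon clade $G$ carries a cycle with 5 nodes, with edges of length $f$ and $\gamma=1/2$. There is no other cycle, and all other edges are infinite. This network satisfies \textbf{A2}.

A gene tree is determined by two independent features: its quartet on $A,B,C,D$ and its rooted topology on $G$. Let $X_1,X_2,X_3$ count the genes with $AB|CD$, $AC|BD$ and $AD|BC$. The difference $X_2-X_3$ is a symmetric walk with $g$ independent steps in $\{-1,0,1\}$, each nonzero with probability $\frac23\exp(-f)$. So for $t\geq0$,
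\begin{equation}\label{eq:walk}
\PP(|X_2-X_3|\leq t)=O\big((t+1)/\sqrt g\big).
\end{equation}
Any network $N$ with the true topology has $\cf_{ac|bd}=\cf_{ad|bc}$ on each set $s$ with one taxon in each clade. Pinsker's inequality for the two counts $X_2$ and $X_3$ then gives
\begin{equation}\label{eq:misfit}
\dev_s(N)\geq Q:=(X_2-X_3)^2/(2g).
\end{equation}

\paragraph{A competitor.}
Build $N'\in\NN_1$ as follows. Replace the network on $G$ by a tree with edges of length 0, so that each rooted topology on $G$ has probability at least $1/18$. Join the four infinite edges above $A,B,C,D$ to a cycle with 4 nodes whose CFs are exactly $X_i/g$. This is possible by F2, because the two largest observed excesses add up to at most 1.

\paragraph{Proof of (a).}
Let $W_1$ be the total weight of the subsets that meet all four clades, and let $W_2$ be that of the subsets with at least three taxa in $G$. A restricted gene tree depends on the central quartet only for subsets of the first kind, and on the topology on $G$ only for subsets of the second kind. So the composite likelihood of $N'$ is at least
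\[
W_1\sum_iX_i\log(X_i/g)-W_2\,g\log18 .
\]
The probability of a restricted gene tree is at most that of any quartet it displays. By \eqref{eq:misfit}, the composite likelihood of a network with the true topology is therefore at most $W_1\sum_iX_i\log(X_i/g)-W_1Q$. Recovery thus requires $W_1Q\leq W_2\,g\log18$.

Assign the taxa to the leaves uniformly at random. A subset of size between 4 and $r$ meets all four clades with probability at least $24/625$. It has three or more taxa in $G$ with probability at most $4(r/n)^3$. Hence $\EE\big[105(r/n)^3W_1-W_2\big]>0$, and we fix an assignment with $W_2<105(r/n)^3W_1$. Recovery now requires $|X_2-X_3|=O\big(g\,(r/n)^{3/2}\big)$, and \eqref{eq:walk} proves (a).

\paragraph{Proof of (b).}
Under $N'$, every set has deviance 0 except those with three or more taxa in $G$. There are at most $4n$ of these, each with deviance at most $g\log3$. By \eqref{eq:misfit}, recovery requires $(n/5)^4Q^p\leq4n(g\log3)^p$. This gives $|X_2-X_3|=O\big(g\,n^{-3/(2p)}\big)$ with an absolute constant, and \eqref{eq:walk} proves (b). \qed

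\end{document}
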